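\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{asm}{Assumption}[section]
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Nb}{\mathcal{N}_\beta}
\newcommand{\ThI}{\Theta_{\mathrm{I}}}
\newcommand{\TI}{\mathcal{T}_{\mathrm{I}}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ER}{\exists\mathbb{R}}

\title{Universality of Identified Sets in Binary Choice Panels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sharp identification in the binary choice panel model with fixed effects, finitely supported predetermined covariates, and errors whose time-invariant distribution and serial dependence are unrestricted. We show that the model is universal. Up to an affine change of coordinates, every nonempty compact convex set defined by polynomial inequalities with rational coefficients is the identified set of a vector of counterfactual choice probabilities, for some panel length and some distribution of the data. A linear trend and a staggered binary treatment are the only regressors needed. In the worst case over such panels, no linear or semidefinite program of any size describes the identified set, deciding membership in it is complete for the existential theory of the reals, and it is NP-hard to tell a single point from the interval $[0,0.99]$. For any given power of the sample size, there is also a panel in which valid confidence sets for a point-identified counterfactual shrink more slowly than that power. On the positive side, the two-period model is solved exactly by a second-order cone program, the adversarial discrepancy function can be computed in polynomial time when the numbers of periods and counterfactuals are fixed, and one linear program approximates it with an error bound that does not depend on the panel length.
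\end{abstract}

\section{Introduction}

Covariates in panel data often respond to past outcomes. Workers enter training after a spell of unemployment, and governments adopt policies after bad years. Sequential exogeneity allows for such feedback, and in linear models it leads to simple moment conditions. In nonlinear models with fixed effects, describing what it identifies is a long-standing challenge (Arellano and Honor\'e, 2001). The canonical case is
\begin{equation}\label{eq:model}
Y_t=1\{X_t'\beta+\alpha+V_t\ge 0\},\qquad t=1,\dots,T,
\end{equation}
with an unknown error distribution. Under strict exogeneity, the content of this model is the short list of inequalities in Manski (1987). No counterpart under feedback has been found.

Botosaru, Loh, and Muris (2024), henceforth BLM, show in the two-period model that the set of model probabilities is convex under sequential exogeneity, although the set of latent distributions is not. The identified set is then the zero set of an adversarial discrepancy function. Their other examples lead to linear programs, but this one requires a nonconvex search, which they carry out with the help of a genetic optimizer. Their result raises a basic question: which convex sets does feedback generate? The answer decides whether sharp identification under feedback can be reduced to explicit inequalities, to a linear program, or to any efficient algorithm.

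We show that feedback generates essentially all of them. At a given $\beta$, and for rational cell probabilities, the identified set of a vector of counterfactual choice probabilities is compact, convex, and defined by polynomial inequalities with rational coefficients. Our main result is the converse. Every nonempty set with these three properties is, up to an affine change of coordinates, the identified set in some panel. This holds in a standard event-study design, with a linear trend and one absorbing binary treatment. Under strict exogeneity, only polytopes arise.

Three consequences follow from the result and its proof. The first concerns representation. There is a data distribution whose identified set is not the projection of the feasible set of any linear or semidefinite program, and sharp bounds can be arbitrary algebraic numbers in $[0,1)$. These statements do not rely on any conjecture in complexity theory.

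The second concerns computation. When the panel length is part of the input, deciding whether a parameter value is in the identified set is as hard as deciding whether a system of polynomial equations has a real solution. Hardness persists when the model is known to be correctly specified. It is NP-hard to decide whether a counterfactual probability is point identified or ranges over $[0,0.99]$. With three regressors, it is NP-hard to decide whether a coefficient can take both signs.

The third concerns inference. For every $k$, there is a panel with $O(k^2)$ periods in which a counterfactual is point identified, yet no valid confidence set based on $N$ individuals shrinks faster than $N^{-1/2^k}$.

We also show what can be done. The extreme points of the model are supported on at most $2^T$ observations, however rich the covariates are. For $T=2$, the case studied by BLM, this yields an exact second-order cone program for coefficients and counterfactuals, while no finite linear program is exact. For fixed $T$ and a fixed number of counterfactuals, the discrepancy function can be computed to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. For unrestricted $T$ and fixed $\varepsilon$, a single linear program of polynomial size suffices. Unless $\mathrm{P}=\mathrm{NP}$, the dependence on $1/\varepsilon$ in this last result cannot be made polynomial.

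The negative results are worst-case statements. They use long panels and distributions with cells of probability zero. They limit what a general method can guarantee, and they do not say that a given data set is hard. Remark \ref{rem:positive} records what carries over to strictly positive distributions.

\subsection{Related literature}

The sequential exogeneity restriction that we use is Assumption 3 in Chernozhukov, Fern\'andez-Val, Hahn, and Newey (2013), who derive bounds on average effects in a nonseparable model. The closest work is BLM and its sequel, Botosaru, Loh, and Muris (2026). The sequel treats general $T$. It linearizes the model by indexing individuals by their distribution of covariate paths, and it obtains certified bounds on the discrepancy function from finite linear programs, without requiring an exact finite representation or convergence. Our Lemma \ref{lem:types} is a variant of these convexity results. To our knowledge, the results that follow it are new. They show that an exact finite linear representation does not exist in general, and they supply programs that converge at a known rate. The sequel also notes that sharpness of the dynamic bounds of Chernozhukov et al.\ (2013) was not established. Example \ref{ex:two} shows that they need not be sharp.

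With a known error distribution and finitely many values of the fixed effect, identified sets are computed by linear programming; see Honor\'e and Tamer (2006) and, under feedback, Bonhomme, Dano, and Graham (2023). Bonhomme, Dano, and Graham (2025) characterize feedback-robust moment equalities in likelihood models. Under conditional stationarity, sharp systems of inequalities are obtained by Khan, Ponomareva, and Tamer (2023) and Pakes and Porter (2024). Our results explain why this program has no general extension to feedback.

Universality theorems go back to Mn\"ev (1988), and Datta (2003) proves one for Nash equilibria. We follow their strategy of encoding arithmetic in the object under study. Moss\'e, Ibeling, and Icard (2024) use independence to encode multiplication in probabilistic reasoning, and Duarte et al.\ (2024) reduce discrete causal bounds to polynomial programs. In those papers the analyst chooses the restrictions. Here the model is fixed, and all the encoding must be done by the distribution of the data. Computational hardness in econometrics is also known from tests of random utility, where the model set is a polytope; see Smeulders, Cherchye, and De Rock (2021). We rely on Scheiderer (2018) for a convex set without a semidefinite representation, and on Abrahamsen, Adamaszek, and Miltzow (2022) for a convenient complete problem.

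\subsubsection*{Organization.}
Section \ref{sec:main} states the main result. Section \ref{sec:limits} derives its consequences for representation, computation, and inference. Section \ref{sec:positive} contains the positive results. Additional remarks are in Appendix \ref{app:remarks}, and the longer proofs are in Appendix \ref{app:proofs}.

\subsubsection*{Notation.}
We write $x^t=(x_1,\dots,x_t)$, $\co(\cdot)$ for the convex hull, $\mathbb{S}_n$ for the probability simplex in $\R^n$, and $\|\mu-\mu'\|_{\TV}=\sup_B|\mu(B)-\mu'(B)|$. A set is \emph{$\mathbb{Q}$-semialgebraic} if it is a finite Boolean combination of sets $\{g\ge0\}$, with each $g$ a polynomial with rational coefficients. By the Tarski--Seidenberg theorem, projections of such sets are again of this form. A set is \emph{semidefinite representable} if it equals $\{v: A(v,u)\succeq0\text{ for some }u\}$ for an affine map $A$ into symmetric matrices. This covers projections of the feasible sets of linear and second-order cone programs.

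\section{Main result}\label{sec:main}

We observe $Z=(Y,X)$, where $Y=(Y_1,\dots,Y_T)$ satisfies \eqref{eq:model} and $X=(X_1,\dots,X_T)$. Its true distribution is $\mu^*$. The fixed effect $\alpha$ and the errors $V_t$ are real random variables, restricted only as follows.

\begin{asm}\label{a:finite}
$X$ takes values in a finite set $\X$ of covariate paths. We write $\Z=\{0,1\}^T\times\X$.
\end{asm}

\begin{asm}\label{a:seq}
For $t=2,\dots,T$, $\;V_t\mid\alpha,X^t\overset{d}{=}V_1\mid\alpha,X_1$.
\end{asm}

Both assumptions are maintained throughout. The parameter is $\theta=(\beta,\tau)$, where $\tau\in\R^d$ collects the counterfactual choice probabilities
\begin{equation}\label{eq:tau}
\tau_k=P\big(\bar x_k'\beta+\alpha+V_{t_k}\ge0\;\big|\;X^{t_k}\in H_k\big),\qquad k=1,\dots,d.
\end{equation}
Here $t_k$ is a period, $\bar x_k$ is a counterfactual covariate value, and $H_k$ is a set of histories with $w_k=\mu^*(X^{t_k}\in H_k)>0$. When $H_k$ contains all histories, $\tau_k$ is the average structural function (ASF). We allow $d=0$.

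Let $\kappa_k$ be the joint probability of the two events in \eqref{eq:tau}. Let $\Nb$ be the set of pairs $(\mu,\kappa)$ that the model can generate at $\beta$, where $\mu$ is the distribution of $Z$. With $w\tau=(w_1\tau_1,\dots,w_d\tau_d)$, the identified sets of $\theta$ and $\tau$ are
\[
\ThI=\{(\beta,\tau):(\mu^*,w\tau)\in\Nb\},\qquad \TI=\{\tau:(\beta,\tau)\in\ThI\text{ for some }\beta\}.
\]

Let $I_\beta$ be the finite set of index values $x_t'\beta$ and $\bar x_k'\beta$. A \emph{type} is a pair $(F,\nu)$ of a nondecreasing function $F:I_\beta\to[0,1]$ and a probability measure $\nu$ on $\Z$ such that
\begin{equation}\label{eq:type}
\nu(X^t=x^t,\,Y_t=1)=F(x_t'\beta)\,\nu(X^t=x^t)\qquad\text{for all $t$ and all histories }x^t.
\end{equation}
Put $\kappa_k(F,\nu)=F(\bar x_k'\beta)\,\nu(X^{t_k}\in H_k)$.

\begin{lemma}\label{lem:types}
$\Nb=\co\{(\nu,\kappa(F,\nu)):(F,\nu)\text{ is a type}\}$, and this set is compact.
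\end{lemma}

It is therefore immaterial whether one takes closures in the definition of $\ThI$, as BLM do. Moreover, $\ThI$ is the zero set of the discrepancy function
\begin{equation}\label{eq:Delta}
\Delta(\theta)=\min_{(\mu,\kappa)\in\Nb}\max\big\{\|\mu^*-\mu\|_{\TV},\;\|w\tau-\kappa\|_\infty\big\}.
\end{equation}
For $d=0$, this is the discrepancy function of BLM, by the minimax theorem.

A \emph{staggered design} has $X_t=(t,D_t)'$, with $D_t\in\{0,1\}$, $D_1=0$, and $D_t$ nondecreasing in $t$. In such a design we always take
\begin{equation}\label{eq:atu}
\tau_k=P\big(\beta_1t_k+\beta_2+\alpha+V_{t_k}\ge0\;\big|\;D_{t_k}=0\big),
\end{equation}
the choice probability that the individuals not yet treated in period $t_k$ would have under treatment.

\begin{thm}[Main result]\label{thm:main}
Let Assumptions \ref{a:finite} and \ref{a:seq} hold.
\begin{itemize}
\item[(i)] For any design, any $\beta$, and any $\mu^*$ with rational probabilities, the set $\{\tau:(\beta,\tau)\in\ThI\}$ is compact, convex, and $\mathbb{Q}$-semialgebraic.
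\item[(ii)] Conversely, let $C\subseteq\{\tau\in\R^d:0\le\tau_1\le\dots\le\tau_d<1\}$ be nonempty, compact, convex, and $\mathbb{Q}$-semialgebraic. There exist a panel length $T$, a staggered design, consecutive periods $t_1,\dots,t_d$, and a distribution $\mu^*$ with rational probabilities such that, for $\beta^\circ=(1,-T)'$,
\[
\TI=\{\tau:(\beta^\circ,\tau)\in\ThI\}=C.
\]
\end{itemize}
\end{thm}

\begin{proof}
The set in (i) is compact and convex by Lemma \ref{lem:types}. By Carath\'eodory's theorem, mixtures of $|\Z|+d+1$ types suffice. The set is thus a projection of the solutions of a polynomial system with rational coefficients, in which $\beta$ enters only through the ordering of the indices. Part (ii) follows from Proposition \ref{prop:real} and Lemma \ref{lem:normal} in Appendix \ref{app:proofs}.
\end{proof}

The region containing $C$ has nonempty interior, so every nonempty compact convex $\mathbb{Q}$-semialgebraic set has an affine copy to which (ii) applies. The set $\TI$ is a union over all $\beta$, so the result does not presume that the coefficients are known. The ASF at $(t_k,1)'$ equals $\mu^*(Y_{t_k}=1,D_{t_k}=1)+w_k\tau_k$, so its identified set is also an affine copy of $C$.

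\begin{remark}[Strict exogeneity]
If $V_t\mid\alpha,X\overset{d}{=}V_1\mid\alpha,X$, the proof of Lemma \ref{lem:types} gives the same description using only types concentrated on a single covariate path. For such types, \eqref{eq:type} and $\kappa$ are linear in $(F,\nu)$, so the model set is a polytope. A value $\beta$ is then compatible with $\mu^*$ exactly when $\mu^*(Y_t=1\mid X=x)$ is a nondecreasing function of $x_t'\beta$ for each $x$ in the support.
\end{remark}

\subsubsection*{Intuition}

Suppose that every individual carries two numbers, $i$ and $j$. The first is the adoption date, and the second is revealed by outcomes after adoption. By \eqref{eq:type}, treated cohorts of the same type have the same choice probabilities. Hence $i$ and $j$ are independent within a type, and their joint probabilities are products.

Feedback lets outcomes before adoption be arbitrary functions of $(i,j)$. If the choice probability of a type is known in those periods, each of them imposes one linear equation on the products. A long pre-treatment window can therefore impose any system of quadratic equations.

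It remains to make the data demand a solution without revealing it. A cohort of late adopters does this. Their outcomes fix the pre-treatment choice probabilities of any type that contains them, and force that type to contain early adopters as well. The early adopters who are left over satisfy Manski's inequalities, whichever solution is used. The counterfactual for the late adopters then ranges over the convex hull of the solutions.

\section{Limits to computation and inference}\label{sec:limits}

\subsection{Linear and semidefinite representations}

\begin{corollary}\label{cor:sdp}
(i) There are a staggered design and a rational $\mu^*$ for which $\TI$ is not semidefinite representable. (ii) For any real algebraic numbers $0\le a\le b<1$, there are a staggered design and a rational $\mu^*$ with $\TI=[a,b]$.
\end{corollary}

\begin{proof}
Scheiderer (2018) proves that the cone of nonnegative forms of degree six in three variables is not semidefinite representable. The forms in this cone with integral one over $[-1,1]^3$ constitute a compact convex $\mathbb{Q}$-semialgebraic set. A representation of this bounded set would give one of the cone by homogenization. Part (i) follows by applying Theorem \ref{thm:main} to an affine copy of the set. For (ii), note that $[a,b]$ is $\mathbb{Q}$-semialgebraic.
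\end{proof}

Part (i) allows the program to have any size and to depend on $\mu^*$ in any way. Part (ii) rules out a general formula for the sharp bounds built from the cell probabilities by arithmetic operations, radicals, maxima, and minima.

\subsection{Computational complexity}

An instance lists $\X$, the support points of $\mu^*$ with their probabilities, and any parameter value and counterfactuals, all with rational entries. An empirical distribution is an instance of this kind. The class $\ER$ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution. It contains NP, so $\ER$-hard problems are NP-hard; see Schaefer and \v{S}tefankovi\v{c} (2017).

\begin{thm}\label{thm:hard}
Let Assumptions \ref{a:finite} and \ref{a:seq} hold, and let $T$ be part of the input.
\begin{itemize}
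\item[(i)] Deciding whether $\theta\in\ThI$ is $\ER$-complete, even for staggered designs with $d=0$.
\item[(ii)] Fix a rational $c\in(0,1)$. Consider staggered designs with $d=1$ in which $\TI$ is known to be either $\{0\}$ or $[0,c]$. Deciding whether $\TI=[0,c]$ is $\ER$-hard.
\item[(iii)] Consider designs with three regressors in which $\mu^*$ is known to be generated by the model with $\beta_3>0$. Deciding whether the identified set also contains a value with $\beta_3<0$ is $\ER$-hard.
\item[(iv)] Unless $\mathrm{P}=\mathrm{NP}$, no algorithm computes $\Delta(\theta)$ to accuracy $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$, even for staggered designs with $d=0$.
\end{itemize}
\end{thm}

Part (ii) also limits outer sets. Unless $\mathrm{P}=\mathrm{NP}$, any polynomial-time procedure that always reports valid bounds will, on some correctly specified data, report an interval containing $[0,0.99]$ for a parameter that is point identified.

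\subsection{Inference}

\begin{thm}\label{thm:slow}
For every integer $k\ge1$, there are a staggered design with $T=O(k^2)$ and $d=1$, and a distribution $\mu^*$ with $\TI=\{0\}$, such that the following holds. Let $\mathrm{CS}_N$ be a confidence set based on $N$ independent draws of $Z$. Suppose that it covers $\tau$ with probability at least $1-a$ under every data generating process with $P(D_{t_1}=0)>0$ that satisfies the model in this design. Then, under $\mu^*$, with probability at least $1-3a$,
\[
\operatorname{diam}\mathrm{CS}_N\ \ge\ \tfrac12\min\big\{\tfrac12,\;(a/N)^{1/2^k}\big\}.
\]
\end{thm}

All observed variables in Theorem \ref{thm:slow} are discrete, so $\mu^*$ and the discrepancy function are estimable at rate $N^{-1/2}$. The slow rate arises because the discrepancy is extremely flat outside the identified set.

\section{Exact and approximate computation}\label{sec:positive}

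The results in this section hold for every design that satisfies Assumption \ref{a:finite}.

\subsection{Short panels}

The search over types in Lemma \ref{lem:types} has a dimension that grows with the support of the covariates. The next result reduces it to searches whose dimension depends only on $T$ and $d$. It is in the spirit of the extreme point results of Winkler (1988) used by BLM. Those results bound the support by the number of restrictions, which here grows with $\X$. We use instead the way in which the restrictions are nested over time.

\begin{proposition}[Extremal types]\label{prop:extreme}
In Lemma \ref{lem:types}, it suffices to use types for which $\nu$ has at most $2^T$ support points and, for each $t$, at most $2^{t-1}$ covariate histories of length $t$.
\end{proposition}

\begin{proof}
For fixed $F$, the measures $\nu$ that satisfy \eqref{eq:type} form a polytope on which $\kappa$ is linear. It suffices to consider a vertex $\nu$, with support $S$. For $t=0,\dots,T$, let $E_t$ be the space of signed measures on $S$ that satisfy \eqref{eq:type} in all periods after $t$. Then $\dim E_T=|S|$. Also $\dim E_0=1$, since otherwise $E_0$ contains a nonzero element of total mass zero and $\nu$ is not a vertex.

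Let $n_t$ be the number of histories of length $t$ in $S$. The restrictions of $\nu$ to these histories lie in $E_{t-1}$ and have disjoint supports, so $n_t\le\dim E_{t-1}$. Since $E_{t-1}$ is cut out of $E_t$ by $n_t$ equations, $\dim E_t\le\dim E_{t-1}+n_t\le2\dim E_{t-1}$. Both bounds follow by induction.
\end{proof}

\begin{corollary}\label{cor:fixedT}
For fixed $T$ and $d$, the discrepancy $\Delta(\theta)$ can be computed to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{corollary}

The degree of the polynomial in our algorithm grows exponentially in $T$. For two periods, there is a much simpler solution.

\subsection{Two periods}

Let $T=2$. For a path $x$, a distribution $P$ on $\{0,1\}^2$, and a function $F$, let
\[
g(x,P,F)=\big(P\otimes\delta_x,\ \kappa(F,P\otimes\delta_x)\big).
\]
This vector is affine in $(P,F)$. Below, $F$ is recorded only at the indices of the paths involved and at the $\bar x_k'\beta$; it can always be extended monotonically to $I_\beta$. We build a list of triples $(g_{e1},g_{e2},g_{e3})$ in two steps.

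First, for each $x\in\X$, the pairs $(F,P)$ for which $(F,P\otimes\delta_x)$ is a type form a polytope. Each vertex contributes a triple with $g_{e1}=g_{e2}=g_{e3}=g(x,P,F)$.

Second, take an ordered pair of distinct paths $x,\tilde x$ with $x_1=\tilde x_1$. For $v=(F,P,\tilde P)$, write $p=F(x_1'\beta)$, $G=P(Y_1=1)$, and $\tilde G=\tilde P(Y_1=1)$. Let $\mathcal{P}$ be the polytope of those $v$ for which $F$ is nondecreasing with values in $[0,1]$ and
\[
P(Y_2=1)=F(x_2'\beta),\qquad \tilde P(Y_2=1)=F(\tilde x_2'\beta),\qquad G\ge p\ge\tilde G.
\]
Define the quadratic map
\[
\Psi(v)=(p-\tilde G)\,g(x,P,F)+(G-p)\,g(\tilde x,\tilde P,F).
\]
Each edge $[v_0,v_1]$ of $\mathcal{P}$ contributes the triple
\[
g_{e1}=\Psi(v_0),\qquad g_{e3}=\Psi(v_1),\qquad g_{e2}=2\Psi\big(\tfrac{v_0+v_1}{2}\big)-\tfrac12(g_{e1}+g_{e3}).
\]
The list has at most $c_d|\X|^2$ entries, where $c_d$ depends only on $d$. It depends on $\beta$ only through the ordering of the indices.

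\begin{thm}\label{thm:soc}
Let $T=2$, and let Assumptions \ref{a:finite} and \ref{a:seq} hold. For a probability measure $\mu$, we have $(\mu,\kappa)\in\Nb$ if and only if there are $\lambda_{e1},\lambda_{e2},\lambda_{e3}\ge0$ with
\begin{equation}\label{eq:soc}
(\mu,\kappa)=\sum_e\big(\lambda_{e1}g_{e1}+2\lambda_{e2}g_{e2}+\lambda_{e3}g_{e3}\big),\qquad \lambda_{e2}^2\le\lambda_{e1}\lambda_{e3}\ \text{ for all }e.
\end{equation}
\end{thm}

Membership in $\ThI$, the discrepancy $\Delta(\theta)$, and the sharp bounds on each $\tau_k$ at a given $\beta$ are thus obtained from second-order cone programs. No latent variable is discretized, and no nonconvex search is needed. The next example shows that the quadratic constraints cannot be avoided.

\begin{example}\label{ex:two}
Let $X_1=0$, $X_2\in\{0,1\}$, and $\beta=1$, and consider distributions with $X_2=Y_1$. A type with $p=F(0)\le p_1=F(1)$ gives the outcomes $00,01,10,11$ the probabilities $(1-p)^2$, $p(1-p)$, $p(1-p_1)$, and $pp_1$. A mixture with $\mu_{01}=\mu_{10}$ must have $pp_1=p^2$ for every type. This section of the model set is therefore $\{\mu_{01}=\mu_{10},\ \mu_{01}^2\le\mu_{00}\mu_{11}\}$, and the model set is not a polytope.

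If the four outcomes are equally likely, then $\mu_{01}=1/4$ forces $p=1/2$ for every type. The ASF at $1$ is then point identified and equals $2\mu_{11}=1/2$. This argument does not use monotonicity of $F$, so it applies to the nonseparable model of Chernozhukov et al.\ (2013), whose dynamic bounds are $[1/4,3/4]$ here. Evidence of feedback can thus be informative: it shows that treated and untreated individuals are of the same type.
\end{example}

\subsection{Linear programming}

Fix an integer $m\ge2$ and let $K=|I_\beta|$. Let $\mathcal{F}_m$ be the set of nondecreasing functions from $I_\beta$ to $\{0,1/m,\dots,(m-1)/m\}$, so that $|\mathcal{F}_m|\le(K+1)^{m-1}$. Let $S^*$ be the support of $\mu^*$. For $F\in\mathcal{F}_m$, introduce variables $a_F(z)\ge0$ for $z\in S^*$, and $0\le b_F(x,t)\le b_F(x)$ for $x\in\X$ and $t\le T$. The first group describes mass that matches the data, and the second describes mass that need not. With sums over $\{y:(y,x)\in S^*\}$, put
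\[
n_F(x)=b_F(x)+\sum_y a_F(y,x),\qquad n_F(x,t)=b_F(x,t)+\sum_y y_t\,a_F(y,x).
\]
Let $\Delta_m(\theta)$ be the smallest $\delta$ for which the following constraints are feasible:
\begin{equation}\label{eq:lp}
\begin{gathered}
\sum_F a_F(z)\le\mu^*(z)\ \text{ for all }z\in S^*,\qquad \sum_{F,x}n_F(x)=1,\qquad \sum_{F,x}b_F(x)\le\delta,\\
\sum_{x:\,x^t=h}\big[n_F(x,t)-F(x_t'\beta)\,n_F(x)\big]=0\ \text{ for all $F$, $t$, and histories $h$},\\
\Big|w_k\tau_k-\sum_F F(\bar x_k'\beta)\sum_{x:\,x^{t_k}\in H_k}n_F(x)\Big|\le\delta\ \text{ for all }k.
\end{gathered}
\end{equation}
This linear program has $O\big((|S^*|+T|\X|)(K+1)^{m-1}\big)$ variables. It does not enumerate the $2^T$ outcome paths.

\begin{thm}\label{thm:lp}
Let Assumptions \ref{a:finite} and \ref{a:seq} hold. For all $T$, $\mu^*$, and $\theta$,
\[
\Delta(\theta)\le\Delta_m(\theta)\le\Delta(\theta)+1/m.
\]
Hence $\{\Delta_m=0\}\subseteq\ThI\subseteq\{\Delta_m\le1/m\}\subseteq\{\Delta\le1/m\}$.
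\end{thm}

\begin{proof}
Take a feasible point of \eqref{eq:lp}. Spread each mass $b_F(x)>0$ over outcome paths using independent Bernoulli variables with means $b_F(x,t)/b_F(x)$, and add $a_F$. For each $F$ this gives a nonnegative multiple of a type. The resulting mixture shares mass at least $1-\delta$ with $\mu^*$, so $\Delta\le\delta$. Conversely, take a mixture of types with $F\in\mathcal{F}_m$ and write it as $\mu=\sum_F\nu_F$. Setting $a_F=\nu_F\min\{1,\mu^*/\mu\}$ leaves a remainder of total mass $\|\mu^*-\mu\|_{\TV}$, which defines $b_F$. Thus $\Delta_m$ is the minimum in \eqref{eq:Delta} over such mixtures.

It remains to approximate an arbitrary type $(F,\nu)$. Let $\hat F=\lceil(m-1)F\rceil/m\in\mathcal{F}_m$, and let $\tilde F=m\hat F-(m-1)F$, which takes values in $[0,1]$. Let $\tilde\nu$ have the same distribution of $X$ as $\nu$, with $\tilde\nu(Y_t=1\mid X)=\tilde F(X_t'\beta)$ for all $t$. Put $\hat\nu=(1-1/m)\nu+\tilde\nu/m$. Then $(\hat F,\hat\nu)$ satisfies \eqref{eq:type}, $\|\hat\nu-\nu\|_{\TV}\le1/m$, and $|\hat F-F|=|\tilde F-F|/m\le1/m$. Apply this to each type in a mixture that attains \eqref{eq:Delta}.
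\end{proof}

One contamination of size $1/m$ repairs the rounding errors of all periods at once, which is why $T$ does not enter the bound. Theorems \ref{thm:hard}(ii) and \ref{thm:lp} together separate two tasks. The discrepancy can be approximated to any fixed accuracy in polynomial time. Unless $\mathrm{P}=\mathrm{NP}$, the bounds on the counterfactual \eqref{eq:atu} cannot.

\appendix

\section{Additional remarks}\label{app:remarks}

\begin{remark}[Strictly positive distributions]\label{rem:positive}
In the design of Corollary \ref{cor:sdp}(i), the set $\mathcal{N}_{\beta^\circ}$ is not semidefinite representable, because one of its affine sections is not. The uniform distribution on $\Z$ with $F\equiv1/2$ is a type, so the points with strictly positive $\mu$ are dense in $\mathcal{N}_{\beta^\circ}$. Closures of semidefinite representable sets are semidefinite representable (Gouveia and Netzer, 2011). Hence no semidefinite system in which $(\mu,\kappa)$ enters affinely is exact even on the strictly positive distributions alone.
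\end{remark}

\begin{remark}[Open cases]
We do not know the smallest $T$ at which semidefinite representability of $\Nb$ fails. By Theorem \ref{thm:soc}, it is at least three. Our construction uses serially dependent errors with an unknown distribution, as Assumption \ref{a:seq} permits. We make no hardness claim for models with a known error distribution or serially independent errors.
\end{remark}

\section{Proofs}\label{app:proofs}

After proving Lemma \ref{lem:types}, we establish Proposition \ref{prop:real}, from which Theorems \ref{thm:main}--\ref{thm:slow} are derived. The remaining proofs for Section \ref{sec:positive} come last.

\begin{proof}[Proof of Lemma \ref{lem:types}]
The set of types is compact and $\kappa$ is continuous, so the convex hull is compact. Take a data generating process and condition on $(\alpha,X_1)$. Let $\nu$ be the conditional distribution of $Z$, and let $F(c)=P(c+\alpha+V_1\ge0\mid\alpha,X_1)$. Assumption \ref{a:seq} gives $P(c+\alpha+V_t\ge0\mid\alpha,X^t)=F(c)$. Hence $(F,\nu)$ is almost surely a type. The pair $(\mu,\kappa)$ is the expectation of $(\nu,\kappa(F,\nu))$, so it lies in the convex hull.

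Conversely, take a finite mixture of types $(F_j,\nu_j)$. Let $\alpha=j$ with the mixture probabilities, and draw $Z$ from $\nu_\alpha$. Extend each $F_j$ to a continuous distribution function on $\R$, with quantile function $F_j^{-1}$. Given $(\alpha,Z)$, draw $U_t$ uniformly on $(0,F_\alpha(X_t'\beta))$ if $Y_t=1$, and uniformly on $(F_\alpha(X_t'\beta),1)$ if $Y_t=0$. By \eqref{eq:type}, the interval used is almost surely nonempty, and $U_t$ is uniform on $(0,1)$ given $(\alpha,X^t)$. Set $V_t=-\alpha-F_\alpha^{-1}(U_t)$. Then Assumption \ref{a:seq} holds, and $c+\alpha+V_t\ge0$ if and only if $U_t\le F_\alpha(c)$. This gives \eqref{eq:model} and the required $\kappa$.
\end{proof}

\subsection{Realizing a system of quadratic equations}

Fix integers $n\ge d$ and $L\ge2$, and integer $n\times n$ matrices $A^1,\dots,A^r$. Let $R$ be a positive integer that bounds their entries in absolute value. Put $\ell=1-1/L$ and
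\[
Q=\{q\in\mathbb{S}_n:q'A^sq=0,\ s=1,\dots,r\},\qquad \Lambda_k(q)=\ell\,(q_1+\dots+q_k),
\]
and write $\Lambda=(\Lambda_1,\dots,\Lambda_d)$.

\begin{proposition}\label{prop:real}
In time polynomial in $n$, $r$, $L$, and $R$, one can construct a staggered design, consecutive periods $t_1,\dots,t_d$, and a rational $\mu^*$ such that:
\begin{itemize}
\item[(a)] if $(\beta,\tau)\in\ThI$, then $Q$ is nonempty and $\tau\in\co\,\Lambda(Q)$;
\item[(b)] if $\tau\in\co\,\Lambda(Q)$, then $(\beta^\circ,\tau)\in\ThI$, where $\beta^\circ=(1,-T)'$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} A \emph{cell} $c$ is either a pair $(i,j)\in\{1,\dots,n\}^2$ or the symbol $*$. Put $U=LR$. A \emph{label} is a pair $(c,u)$ with $u\in\{1,\dots,U\}$. Define integer functions on cells by
\[
e_0(i,j)=-1,\qquad e_k(i,j)=1\{i=k\}-1\{j=k\},\qquad e_{n+s}(i,j)=A^s_{ij},
\]
for $1\le k\le n$ and $1\le s\le r$. Set $e_0(*)=1$, and let the other functions vanish at $*$. Each function $e$ in this list satisfies $0\le\ell U+e(c)\le U$.

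Let $B=\{(c,u):u\le\ell U\}$. Form a list $B_1,\dots,B_M$ of sets of labels with $B_1=B_M=B$. The remaining entries are:
\begin{itemize}
\item the \emph{swap sets} $(B\setminus\{(c,u)\})\cup\{(c,u')\}$, for every cell $c$ and all $u\le\ell U<u'$;
\item the \emph{equation sets} $\{(c,u):u\le\ell U+e(c)\}$, for $e=e_0,\dots,e_{n+r}$.
\end{itemize}

The panel has five consecutive blocks, I to V, of lengths $M,n,n,L,L$. Thus $T=M+2n+2L$. The periods of Block III are $t_k=M+n+k$, $k=1,\dots,n$. There are $n+1$ covariate paths, which we call cohorts. Cohort $i\le n$ is first treated in period $M+i$, and cohort $*$ is first treated at the start of Block V. Cell $(i,j)$ belongs to cohort $i$, and cell $*$ belongs to cohort $*$. The outcome path of the label $(c,u)$ is as follows.

\begin{center}
\begin{tabular}{ll}
\toprule
Period & Outcome\\
\midrule
$t$ in Block I & $1\{(c,u)\in B_t\}$\\
Blocks II and III, while untreated & $1\{u\le\ell U\}$\\
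Block II, while treated & $0$\\
$t_k$ in Block III, for $c=(i,j)$ & $1\{j\le k,\ u\le\ell U\}$\\
$a$th period of Block IV or of Block V & $1\{u\not\equiv a \bmod L\}$\\
\bottomrule
\end{tabular}
\end{center}

For each cohort $i\le n$ and each $a=1,\dots,M-1$, add a \emph{filler} with outcomes $Y_t=1\{t>a,\ D_t=0\}$. The set $B$ and the swap sets distinguish any two labels. Labels have $Y_1=Y_M$, while fillers have $Y_1=0$ and $Y_M=1$. All labels and fillers are therefore distinct points of $\Z$.

Give each label weight $1/U$ and each filler weight $n$. Let $W=1+n^2M$ be the total weight, and let $\mu^*$ be the normalized measure. In Block III, the event $\{D_{t_k}=0\}$ is cohort $*$, so $w_k=1/W$. For any $F$, we write $F_t^0=F(\beta_1t)$ and $F_t^1=F(\beta_1t+\beta_2)$.

\medskip
\emph{Step 2: restrictions on all types.} Let $(\beta,\tau)\in\ThI$. By Lemma \ref{lem:types}, $(\mu^*,w\tau)$ is a finite mixture of types with positive weights. Each is supported on labels and fillers. Nobody is treated in Block I and everybody is treated in period $T$, so every type satisfies
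\[
\nu(Y_t=1)=F_t^0\quad(t\le M),\qquad \nu(Y_T=1)=F_T^1.
\]
The fillers give $\mu^*(Y_M=1)>\mu^*(Y_1=1)$, so $\beta_1>0$. Hence $F_t^0$ and $F_t^1$ are nondecreasing in $t$. Next, $\mu^*(Y_T=1)=\mu^*(Y_1=1)=\ell(1+n^2)/W$, so $F_T^1-F_1^0$ has mean zero across types. Depending on $\beta$, this difference is nonnegative for all types or nonpositive for all types. Hence $F_T^1=F_1^0$ for every type.

\medskip
\emph{Step 3: types that contain late adopters.} Call a type in the mixture \emph{late} if it gives positive probability to cohort $*$. At least one type is late; fix one. In Blocks IV and V, cohort $*$ shares its covariate history with no other cohort, and each of its labels has exactly $L-1$ ones in each block. By \eqref{eq:type},
\begin{equation}\label{eq:sums}
\sum_{t\in\mathrm{IV}}F_t^0=L-1=\sum_{t\in\mathrm{V}}F_t^1.
\end{equation}
With Step 2, this gives $\ell\le F_T^1=F_1^0\le\dots\le F_M^0\le\ell$. Hence
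\begin{equation}\label{eq:flat}
\nu(Y_t=1)=\ell,\qquad t=1,\dots,M.
\end{equation}
Comparing periods $1$ and $M$ shows that $\nu$ gives no mass to fillers. Comparing each swap set with $B$ shows that $\nu(c,u)=\nu(c,u')$ whenever $u\le\ell U<u'$. Thus $\nu(c,u)=\pi_c/U$ for a probability vector $\pi$ on cells. The equation set of $e$ has probability $\ell+U^{-1}\sum_ce(c)\pi_c$, so
\begin{equation}\label{eq:lin}
\sum_c e(c)\pi_c=0,\qquad e=e_0,\dots,e_{n+r}.
\end{equation}
The equation for $e_0$ gives $\pi_*=1/2$. Put $q_i=2\sum_j\pi_{ij}$, so that $q\in\mathbb{S}_n$. The equations for $e_1,\dots,e_n$ give $q_j=2\sum_i\pi_{ij}$.

In Block III, each cohort has its own covariate history. Restriction \eqref{eq:type} for cohort $i$ in period $t_k$ reads
\begin{equation}\label{eq:prod}
\ell\sum_{j\le k}\pi_{ij}=F_{t_k}^1\,q_i/2.
\end{equation}
Summing over $i$ gives $F_{t_k}^1=\Lambda_k(q)$. Substituting this and differencing in $k$ gives $\pi_{ij}=q_iq_j/2$. The last $r$ equations in \eqref{eq:lin} now say that $q\in Q$. Finally, $\tau$ is the average of $(F^1_{t_1},\dots,F^1_{t_d})$ over the late types, weighted by their shares of cohort $*$. This proves (a).

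\medskip
\emph{Step 4: a type for each solution.} Let $\beta=\beta^\circ$. Indices are increasing in $t$ for either treatment status, and every treated index lies below every untreated index. For $q\in\mathbb{S}_n$, let $\nu_q(c,u)=\pi_c/U$, with $\pi_*=1/2$ and $\pi_{ij}=q_iq_j/2$. Define $F_q$ by $F_t^0=\ell$ for all $t$, and by
\[
F_t^1=0\ \text{ in Block II},\qquad F_{t_k}^1=\Lambda_k(q),\qquad F_t^1=\ell\ \text{ in Blocks IV and V}.
\]
This function is nondecreasing in the index. From the table, $(F_q,\nu_q)$ satisfies \eqref{eq:type} in every period except possibly those of the equation sets of $e_{n+1},\dots,e_{n+r}$. In the period of $e_{n+s}$,
\begin{equation}\label{eq:viol}
\nu_q(Y_t=1)=\ell+q'A^sq/(2U).
\end{equation}
Thus $(F_q,\nu_q)$ is a type whenever $q\in Q$, and $\kappa(F_q,\nu_q)=\Lambda(q)/2$.

\medskip
\emph{Step 5: the remainder.} Let $\bar\nu$ be any finite mixture of measures $\nu_q$ with $q\in\mathbb{S}_n$, and put $\rho=W\mu^*-2\bar\nu$. Then $\rho$ vanishes on cohort $*$. It gives each cell $(i,j)$ a weight in $[0,1]$, spread uniformly over $u$, and it gives each filler weight $n$.

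Fix a cohort $i\le n$ and order its periods by index. The treated periods come first and the untreated periods second, each in calendar order. Along this order, the outcome of every filler is nondecreasing. The mean outcome of cell $(i,j)$ is $0$ in the treated part of Block II, $\ell\,1\{j\le k\}$ at $t_k$, and $\ell$ in Blocks IV and V. It is also $\ell$ in periods $1$ and $M$ and in the untreated part of Block II. It can therefore fall only at a step $a\to a+1$ inside Block I, and by at most one. The cells of the cohort have total weight at most $n$, while the filler with threshold $a$ adds $n$ at that step.

It follows that $\rho(\text{cohort }i,\,Y_t=1)$ is nondecreasing in the index. The indices of a cohort are distinct, so the normalized restriction of $\rho$ to cohort $i$ is a type, with $F$ any nondecreasing extension of its mean outcomes to $I_\beta$. This type has $\kappa=0$.

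Now let $\tau$ be a convex combination of points $\Lambda(q)$ with $q\in Q$, and let $\bar\nu$ be the same combination of the $\nu_q$. Then $\mu^*=(2\bar\nu+\rho)/W$ is a mixture of types with $\kappa=\tau/W=w\tau$. This proves (b).
\end{proof}

A \emph{bounded quadratic system} consists of finitely many equations of degree at most two in $(\tau,\xi_1,\dots,\xi_p)$, $p\ge1$, with rational coefficients, together with constraints $\xi_i\in[a_i,b_i]$ for rationals $a_i<b_i$. Its \emph{projection} is the set of $\tau$ for which it has a solution.

\begin{lemma}\label{lem:normal}
(a) Every compact $\mathbb{Q}$-semialgebraic set is the projection of a bounded quadratic system.

(b) Suppose that the projection $C$ of a bounded quadratic system lies in $\{0\le\tau_1\le\dots\le\tau_d\le c\}$, with $c$ rational and $c<\ell$. Then $C=\Lambda(Q)$ for $n=d+2p+1$ and suitable integer matrices $A^s$.
\end{lemma}

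\begin{proof}
(a) Over any real closed field, a closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities (Bochnak, Coste, and Roy, 1998, Theorem 2.7.2). Applying this over the real algebraic numbers and using Tarski's transfer principle, we can write the set as $C=\bigcup_a\bigcap_b\{g_{ab}\ge0\}$, where the $g_{ab}$ have real algebraic coefficients. Replace each coefficient by a variable, determined by its minimal polynomial and a rational isolating interval. Introduce slacks $\sigma_{ab}\in[0,\bar\sigma]$, where the rational $\bar\sigma>0$ bounds all $|g_{ab}|$ on $C$. Then $\tau\in C$ if and only if $\prod_a\sum_b(g_{ab}(\tau)-\sigma_{ab})^2=0$ for some slacks. The solution set is bounded. Introducing a bounded variable for each intermediate product reduces all equations to degree two.

(b) Let $\eta=1-c/\ell>0$. Substitute $\tau=\Lambda(q)$ and $\xi_i=a_i+(b_i-a_i)\,p\,q_{d+i}/\eta$, and add the equations $q_{d+i}+q_{d+p+i}=\eta/p$ for $i\le p$. A solution $q\in\mathbb{S}_n$ gives a solution of the original system. Conversely, a solution of the original system determines nonnegative $q_1,\dots,q_{n-1}$ with sum $\tau_d/\ell+\eta\le1$, and $q_n$ takes the rest. Make each equation homogeneous of degree two by multiplying lower-order terms by powers of $\sum_iq_i$, and clear denominators.
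\end{proof}

For the set $C$ in Theorem \ref{thm:main}(ii), compactness gives a rational $c<1$ that bounds $\tau_d$, and we choose $L$ with $\ell>c$. Lemma \ref{lem:normal} gives $C=\Lambda(Q)$. Since $C$ is convex, Proposition \ref{prop:real} completes the proof of that theorem.

\subsection{Proofs for Section \ref{sec:limits}}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
We use the following result of Abrahamsen, Adamaszek, and Miltzow (2022). It is $\ER$-complete to decide whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_k$, and $\xi_i\xi_j=1$ has a solution with all variables in $[1/2,2]$.

Given such a system, name each product by a new variable in $[1/4,4]$, so that the original equations become linear. Add a variable $f\in[0,1]$ with $f^2=f$. Write each of the linear equations with zero on the right and multiply it by $f$. The new system always has a solution with $f=0$. It has one with $f=1$ exactly when the original system is solvable. Every equation has a bounded number of terms with bounded coefficients. For fixed $c$ and $L$, the matrices in Lemma \ref{lem:normal}(b) therefore have polynomially bounded entries, and the construction in Proposition \ref{prop:real} takes polynomial time.

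(i) For membership in $\ER$, note that $\theta\in\ThI$ if and only if $(\mu^*,w\tau)$ is a mixture of $|S^*|+d+1$ types supported on the support $S^*$ of $\mu^*$. This is a polynomial system of polynomial size. For hardness, add the equations $f=1$ and $\tau_1=0$. By Proposition \ref{prop:real}, $\beta^\circ$ is compatible with $\mu^*$ if and only if the original system is solvable. This statement does not involve the counterfactual.

(ii) Add instead the equation $\tau_1=cf$. Then $\Lambda(Q)$ is $\{0,c\}$ if the original system is solvable and $\{0\}$ otherwise. Proposition \ref{prop:real} gives $\TI=\co\,\Lambda(Q)$.

(iii) Add instead $\tau_1=f/4$ and $\tau_2=1/4$. Take $L=2$ and $R$ even, so that $U/4$ is an integer. Extend the panel of Proposition \ref{prop:real} by a third regressor, equal to zero through period $T$, and by one more period. For cohorts $i\le n$, set $X_{T+1}=(t_1,1,0)'$ and $Y_{T+1}=Y_{t_1}$. For cohort $*$, set $X_{T+1}=(t_1,1,1)'$ and $Y_{T+1}=1\{u\le U/4\}$.

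The value $\beta=(1,-T,1/2)'$ is always compatible with these data. To see this, apply Steps 4 and 5 to a solution with $\Lambda(q)=(0,1/4)$, and set $F_q=1/4$ at the new index, which lies between the treated indices of $t_1$ and $t_2$. For the cohorts $i\le n$, the new restrictions repeat those of period $t_1$. If the original system is solvable, the same argument with $\Lambda(q)=(1/4,1/4)$ shows that $(1,-T,-1/2)'$ is compatible.

Conversely, suppose that some $\beta$ with $\beta_3<0$ is compatible. Steps 2 and 3 apply to the first $T$ periods. A late type has $u$ uniform in cell $*$, so its $F$ equals $1/4$ at the new index. Monotonicity gives $\Lambda_1(q)=F_{t_1}^1\ge1/4$, so $f=1$ and the original system is solvable.

(iv) Take a graph on $n$ vertices with adjacency matrix $\Gamma$, and an integer $2\le s\le n$. It is NP-hard to decide whether the graph has an independent set of size $s$. By Motzkin and Straus (1965), the minimum of $q'(I+\Gamma)q$ over $\mathbb{S}_n$ is the reciprocal of the size of a largest independent set. Apply Proposition \ref{prop:real} with $L=2$, $R=s$, and the single matrix $A=s(I+\Gamma)-J$, where $J$ is the matrix of ones. The quantities $U$, $M$, and $W$ are polynomial in $n$. If there is an independent set of size $s$, the uniform distribution on it lies in $Q$, so $\Delta(\beta^\circ)=0$. Otherwise $q'Aq\ge s/(s-1)-1\ge1/n$ on $\mathbb{S}_n$. It suffices to show that $\Delta(\beta^\circ)\ge n^{-O(1)}$ in this case.

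Let $\varepsilon=\Delta(\beta^\circ)$, and assume $\varepsilon\le1/(2W)$. An optimal mixture in \eqref{eq:Delta} gives mass at most $\varepsilon$ to the complement of $S^*$ and mass at least $1/(2W)$ to cohort $*$. With $\delta=2W\varepsilon$, one of its types therefore satisfies
\[
\nu(\text{cohort }*)>0,\qquad \nu(\Z\setminus S^*)\le\delta\,\nu(\text{cohort }*).
\]
Write $\approx$ for equality up to $n^{O(1)}\delta$, with absolute constants in the exponent. We repeat Step 3 for this type.

The two sums in \eqref{eq:sums} are within $\delta$ of one. At $\beta^\circ$, monotonicity gives $F_T^1\le F_1^0$, so \eqref{eq:flat} holds up to $\delta$. Since $\nu(\Z\setminus S^*)\le\delta$, comparing periods $1$ and $M$ shows that the mass of the fillers is $\approx0$. The swap sets then give $\nu(c,u)\approx\pi_c/U$, where $\pi_c$ is the mass of the labels in cell $c$ and $\sum_c\pi_c\approx1$. Hence \eqref{eq:lin} holds with $\approx$, and $\sum_{ij}\pi_{ij}\approx1/2$.

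If this last sum is below $1/4$, then $\delta\ge n^{-O(1)}$ and we are done. Otherwise, let $q\in\mathbb{S}_n$ be proportional to the row sums of $(\pi_{ij})$. Then $q_i\approx2\sum_j\pi_{ij}\approx2\sum_j\pi_{ji}$, and \eqref{eq:prod} holds with $\approx$. Summing and differencing as before, which involves no division by $q_i$, gives $\pi_{ij}\approx q_iq_j/2$. Thus $1/n\le q'Aq\approx0$. It follows that $\delta$, and hence $\varepsilon$, is at least $n^{-O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
We combine the standard device of repeated squaring with a two-point argument. Apply Proposition \ref{prop:real} with $n=k+2$, $d=1$, $L=2$, $R=1$, and the equations
\[
q_{i+1}\sum_jq_j-q_i^2=0\quad(i=1,\dots,k),\qquad q_{k+1}\sum_jq_j=0.
\]
Then $U=2$ and $T=O(k^2)$. The only solution is $(0,\dots,0,1)$, so $\TI=\{0\}$.

For $0<h\le1/2$, let $q=(h,h^2,h^4,\dots,h^{2^k},q_n)\in\mathbb{S}_n$. Only the last equation fails. By \eqref{eq:viol}, $(F_q,\nu_q)$ violates \eqref{eq:type} in a single period of Block I, where the mean outcome exceeds $\ell$ by $h^{2^k}/4$. Change that period's outcome from $1$ to $0$ on this much mass, and call the result $\nu'$. No other restriction is affected, so $(F_q,\nu')$ is a type. Let $\rho$ be the remainder in Step 5 for $\bar\nu=\nu_q$. Then $\mu_h=(2\nu'+\rho)/W$ is generated by the model with $\tau=\Lambda_1(q)=h/2$, and $\|\mu_h-\mu^*\|_{\TV}\le h^{2^k}$.

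Take $h=\min\{1/2,(a/N)^{1/2^k}\}$. The distributions of the sample under $\mu_h$ and $\mu^*$ are within $Nh^{2^k}\le a$ in total variation. Under $\mu^*$, the set $\mathrm{CS}_N$ therefore contains $h/2$ with probability at least $1-2a$. It contains $0$ with probability at least $1-a$. The claim follows.
\end{proof}

\subsection{Proofs for Section \ref{sec:positive}}

\begin{proof}[Proof of Corollary \ref{cor:fixedT}]
Let $\sigma(\phi,\psi)=\max_{(\mu,\kappa)\in\Nb}(\phi'\mu+\psi'\kappa)$. By the minimax theorem,
\[
\Delta(\theta)=\max\big\{\phi'\mu^*+\psi'(w\tau)-\sigma(\phi,\psi):\ \phi\ge0,\ \|\phi\|_\infty+\|\psi\|_1\le1\big\}.
\]
By Proposition \ref{prop:extreme}, $\sigma$ is the largest value of at most $|\Z|^{2^T}$ polynomial programs, one for each possible support of $\nu$. In each, $F$ is needed only at the indices of that support and at the $\bar x_k'\beta$, so there are at most $(T+1)2^T+d$ variables. Feasibility of a polynomial system in a fixed number of variables is decidable in polynomial time (Renegar, 1992). Bisection thus evaluates $\sigma$ to accuracy $\varepsilon'$ in time polynomial in the input length and $\log(1/\varepsilon')$.

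A convex function with such an evaluation oracle can be minimized to accuracy $\varepsilon$ over a convex body with a membership test and known inner and outer balls, in time polynomial in the input length and $\log(1/\varepsilon)$ (Gr\"otschel, Lov\'asz, and Schrijver, 1988, Theorem 4.3.13). The feasible set above is such a body, and the objective is concave and Lipschitz. The result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:soc}]
Along an edge $e=[v_0,v_1]$,
\[
\Psi\big((1-s)v_0+sv_1\big)=(1-s)^2g_{e1}+2s(1-s)g_{e2}+s^2g_{e3}.
\]
The vectors $((1-s)^2,\,s(1-s),\,s^2)$, $s\in[0,1]$, generate the convex cone $\{\lambda\ge0:\lambda_2^2\le\lambda_1\lambda_3\}$. Hence \eqref{eq:soc} describes the convex cone $\mathcal{K}$ generated by the points $(\nu,\kappa)$ of single-path types and by the vectors $\Psi(v)$ with $v$ on an edge of some $\mathcal{P}$.

Let $v\in\mathcal{P}$. If $G=\tilde G$, then $\Psi(v)=0$. Otherwise put $\pi=(p-\tilde G)/(G-\tilde G)\in[0,1]$. Then $\pi G+(1-\pi)\tilde G=p$, so
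\begin{equation}\label{eq:twopath}
\pi\,g(x,P,F)+(1-\pi)\,g(\tilde x,\tilde P,F)
\end{equation}
is the point of a type, and it equals $\Psi(v)/(G-\tilde G)$. Every element of $\mathcal{K}$ whose first component has total mass one therefore lies in $\Nb$.

For the converse, Proposition \ref{prop:extreme} reduces us to single-path types, which lie in $\mathcal{K}$, and types with two paths $x,\tilde x$ that share $x_1$. Let $\pi\in(0,1)$ be the probability of $x$, and let $P,\tilde P$ be the conditional distributions of $Y$. Order the paths so that $G\ge\tilde G$. Then $v=(F,P,\tilde P)$ belongs to
\[
\mathcal{P}_\pi=\{v\in\mathcal{P}:\pi G+(1-\pi)\tilde G=p\}.
\]
For fixed $\pi$, the point \eqref{eq:twopath} is affine in $v$, as in the linearization of Botosaru, Loh, and Muris (2026). We may therefore assume that $v$ is a vertex of $\mathcal{P}_\pi$. If $G=\tilde G$, both equal $p$, and \eqref{eq:twopath} is a mixture of two single-path types. Otherwise \eqref{eq:twopath} equals $\Psi(v)/(G-\tilde G)$. The polytope $\mathcal{P}$ has positive dimension, since it contains points with $F\equiv0$ and with $F\equiv1$. Every vertex of a hyperplane section of such a polytope lies on one of its edges, so $\Psi(v)\in\mathcal{K}$. In both cases \eqref{eq:twopath} lies in $\mathcal{K}$.
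\end{proof}

\end{document}
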